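\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\op}{o_{\bP}(1)}
\newcommand{\Op}{O_{\bP}(1)}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}

\begin{document}

\begin{center}
{\Large\scshape A short proof of the empirical likelihood theorems}\\[2pt]
{\Large\scshape for the tail index and scale of heavy-tailed distributions}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let a Generalized Pareto Distribution with shape $\gamma>0$ and scale $\sigma_n$ be fitted to the excesses of an i.i.d.\ sample over a high threshold. \citet{WW10} showed that the empirical likelihood ratio built on the equations of \citet{Zhang07} is asymptotically $\chi^2(2)$, and that its profile over the scale is asymptotically $\chi^2(1)$. We give a short proof of both results from the law of large numbers, the central limit theorem and Potter's inequality. Each excess is written as an exact Generalized Pareto variable with a slightly perturbed scale, so that one Taylor expansion handles both the model error and the nuisance parameter. The profile theorem is obtained for the global minimizer, and the restriction $r<1/3$ on Zhang's tuning parameter is relaxed to $r<1/2$.
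\end{abstract}

\section{Introduction}

In the peaks over threshold method, inference on the tail of a distribution function $F$ is based on the excesses of a sample $X_1,\ldots,X_n$ over a high level $u_n$. By the theorem of \citet{BdH74} and \citet{Pickands75}, if $F$ has tail index $\gamma>0$, the law of these excesses is close to the Generalized Pareto Distribution (GPD)
\[
 G_{\gamma,\sigma}(y)=1-(1+\gamma y/\sigma)^{-1/\gamma},\qquad y\ge0,
\]
for a scale $\sigma=\sigma_n$ depending on the threshold. A variable $Y$ with exactly this law satisfies
\begin{equation}\label{zhang}
 \bE\log(1+\gamma Y/\sigma)=\gamma,\qquad
 \bE(1+\gamma Y/\sigma)^{r/\gamma}=\frac1{1-r}\quad(r<1),
\end{equation}
and \citet{Zhang07} estimated $(\gamma,\sigma)$ from the sample versions of these identities.

\citet{WW10} applied the empirical likelihood method of \citet{Owen90} to (\ref{zhang}), for excesses which are only approximately GPD. They obtained $\chi^2$ limits which give confidence regions for $(\gamma,\sigma_n)$ and confidence intervals for $\gamma$. Their proof starts from second order Potter-type bounds and establishes seven estimates on the estimating function, its derivative and its second moments. Following \citet{QL94}, it then controls the Lagrange multiplier, finds a local minimizer, and linearizes the stationarity equations in the scale and the multiplier jointly.

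We know of no other written proof, but one can be assembled from later work. \citet[Theorem 3.2]{PR23} bound the Hellinger distance between the law of the excesses and the GPD. This allows one to pass to an exact GPD sample and then to quote Owen and Qin and Lawless. That route contains the proofs of all three results. Like the original one, it needs third moments for the profile and concerns a local minimizer; on the gap between local and global optima in empirical likelihood, see \citet{LC23}.

The proof given here uses none of these results. It rests on three observations.
\begin{enumerate}
\item Each excess equals a GPD variable times a factor close to $1$. The model error is therefore a change of scale, and it is absorbed in the Taylor expansion that profiling requires anyway.
\item One explicit choice of weights bounds the empirical likelihood from below, and the arithmetic-geometric mean inequality bounds it from above. The bounds agree in the limit, so there is no Lagrange equation to study and no convex hull condition to check.
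\item The first estimating function is monotone in the scale. All distant scales are thus excluded by looking at two points.
\end{enumerate}

These steps have precedents. The quantile coupling is the one used by \citet{WW10}; \citet{BDV21} develop it as a general method and measure its error on a logarithmic scale. We combine it with Karamata's representation. The explicit weights are those of Euclidean likelihood \citep{Owen01}. Working directly with weights follows \citet{DGN21}, and the closest argument to ours is in \citet[Appendix A.1]{Namkoong26}, where linear weights are paired with a conjugate inequality. The dual viewpoint is that of \citet{HMV09}. \citet[Lemma 5.2 and Section 6]{PS13} prove a deterministic quadratic approximation through the multiplier, and use the mean square comparison that ends our Section \ref{proofprop}. Bounding the ratio by a trial multiplier is a device of \citet{NS04} among others, and minimizing a local quadratic expansion is classical \citep{Chernoff54}. Our contribution is the use of observations 1 and 3 to reduce the whole problem to these elementary tools.

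Section \ref{results} states the results and Section \ref{proofs} proves them. The Appendix contains the bounds of observation 2 and a lemma on the normalization of the likelihood ratio.

\section{Methodology and statement of the results}\label{results}

\subsection{Notations and Assumptions}

The setting is that of \citet{WW10}. The function $F$ is twice differentiable and invertible, and its tail index is $\gamma_0>0$. With $\bar F=1-F$, put
\[
 U(t)=\bar F^{-1}(1/t),\qquad A(t)=t\,\frac{U''(t)}{U'(t)}+1-\gamma_0 .
\]
We assume that
\begin{equation}\label{condA}
 A(t)\to0\ \text{ as }t\to\infty,\qquad
 A\text{ has ultimately constant sign},\qquad
 |A|\in RV_\rho\ \text{ for some }\rho\le0,
\end{equation}
where $RV_\rho$ denotes regular variation with index $\rho$. Potter's inequality \citep[Theorem 1.5.6]{BGT87} says that if $f\in RV_\rho$, $C>1$ and $\epsilon>0$, then $f(tv)\le Cv^{\rho+\epsilon}f(t)$ for all large $t$ and all $v\ge1$. Hence there is $t_0$ such that
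\begin{equation}\label{potter}
 |A(tv)|\le2\,|A(t)|\,v^{1/2}\qquad(t\ge t_0,\ v\ge1).
\end{equation}
This is the only consequence of (\ref{condA}) that we use.

For deterministic thresholds $u_n$, let
\[
 t_n=1/\bar F(u_n),\qquad \sigma_{0n}=t_nU'(t_n),\qquad a_n=A(t_n).
\]
Let $N_n$ be the number of observations above $u_n$ in an i.i.d.\ sample of size $n$ from $F$. Given $N_n=k_n$, the excesses $Y_1,\ldots,Y_{k_n}$ are i.i.d.\ with survival function $y\mapsto t_n\bar F(u_n+y)$. We assume that
\begin{equation}\label{condk}
 t_n\to\infty,\qquad k_n\to\infty,\qquad \sqrt{k_n}\,a_n\to0 .
\end{equation}

\subsection{Confidence regions for the couple $(\gamma,\sigma_n)$}

For positive $y,\gamma,\sigma$, the estimating function associated with (\ref{zhang}) is
\[
 g(y,\gamma,\sigma)=
 \begin{pmatrix}\log(1+\gamma y/\sigma)-\gamma\\[2pt]
 (1+\gamma y/\sigma)^{r/\gamma}-\frac1{1-r}\end{pmatrix}.
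\]
With the convention $\sup\emptyset=0$, the empirical likelihood and its log ratio are
\begin{gather*}
 L(\gamma,\sigma)=\sup\Big\{\prod_{i=1}^{k_n}p_i\ :\ p_i\ge0,\ \sum_{i=1}^{k_n}p_i=1,\
 \sum_{i=1}^{k_n}p_i\,g(Y_i,\gamma,\sigma)=0\Big\},\\
 l(\gamma,\sigma)=-2\log\big(k_n^{k_n}L(\gamma,\sigma)\big).
\end{gather*}
\citet{WW10} first define $l$ as $-2\log(L/\max L)$, and reach the formula above by quoting Zhang's existence theorem. Lemma \ref{lemnorm} in the Appendix checks directly that the two definitions agree with probability tending to one, so the results hold for both.

\begin{theo}\label{thjoint}
Assume (\ref{condA}) and (\ref{condk}), and let $r<1/2$, $r\ne0$. Conditionally on $N_n=k_n$,
\[
 l(\gamma_0,\sigma_{0n})\tod\chi^2(2).
\]
\end{theo}

Thus $\{(\gamma,\sigma):l(\gamma,\sigma)\le c\}$ has asymptotic coverage $\bP(\chi^2(2)\le c)$.

\begin{rmk}
Two conventions are implicit in the original statements. The value $r=0$ must be excluded: the second coordinate of $g$ then vanishes identically, and the covariance matrix inverted in the original proof is singular. Also, the true scale is $\sigma_{0n}=t_nU'(t_n)$, the choice made in that proof. By (\ref{quad}) below, any scale $\sigma_{0n}(1+o(k_n^{-1/2}))$ would do as well.
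\end{rmk}

\subsection{Confidence interval for $\gamma$}

Let $\hat\sigma_\gamma$ denote a minimizer of $\sigma\mapsto l(\gamma,\sigma)$ over $(0,\infty)$.

\begin{theo}\label{thprofile}
Under the assumptions of Theorem \ref{thjoint} and conditionally on $N_n=k_n$, the minimizer $\hat\sigma_{\gamma_0}$ exists with probability tending to one, $\hat\sigma_{\gamma_0}/\sigma_{0n}=1+O_{\bP}(k_n^{-1/2})$, and
\[
 l(\gamma_0,\hat\sigma_{\gamma_0})\tod\chi^2(1).
\]
\end{theo}

Thus $\{\gamma:l(\gamma,\hat\sigma_\gamma)\le c\}$ has asymptotic coverage $\bP(\chi^2(1)\le c)$.

\begin{rmk}
\citet{WW10} prove this limit for $r<1/3$, and mention without proof that $r<1/2$ suffices. Their argument minimizes over $|\sigma/\sigma_{0n}-1|\le k_n^{-1/3}$. By Theorem \ref{thprofile}, that minimum is the global one with probability tending to one.
\end{rmk}

\section{Proofs}\label{proofs}

All probabilities are conditional on $N_n=k_n$. We write $k$ for $k_n$ and $\gamma$ for $\gamma_0$. Sums and maxima run over $1\le i\le k$, and a superscript $1$ denotes the first coordinate of a vector. A quantity defined only on an event of probability tending to one is set to $0$ elsewhere.

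\subsection{Proof of Theorem \ref{thprofile}}

For $h\in\bR$, put
\[
 x_i(h)=k^{-1/2}g\big(Y_i,\gamma,\sigma_{0n}e^{h/\sqrt k}\big),\qquad
 l_n(h)=l\big(\gamma,\sigma_{0n}e^{h/\sqrt k}\big).
\]
The following proposition is proved in Section \ref{proofprop}.

\begin{prop}\label{prop}
For a suitable realization of the $Y_i$, there are a positive definite matrix $B$, a vector $D$ with $D^1<0$, and random vectors $S_n\tod\mathcal N(0,B)$, such that for every random sequence $h=\Op$,
\begin{equation}\label{three}
 \sum x_i(h)=S_n+hD+\op,\quad
 \sum x_i(h)x_i(h)^\top=B+\op,\quad
 \max\|x_i(h)\|=\op .
\end{equation}
The sequence $h$ may depend on the data.
\end{prop}

Let $Q_n(h)=\|B^{-1/2}(S_n+hD)\|^2$, and apply Lemma \ref{lemEL}(ii) of the Appendix to the vectors $x_i(h)$. In the notation of that lemma, (\ref{three}) gives $q=Q_n(h)+\op=\Op$ and $m=\op$. Therefore
\begin{equation}\label{quad}
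 l_n(h)=Q_n(h)+\op\qquad\text{whenever }h=\Op .
\end{equation}

We next exclude large values of $|h|$. Define the positive random variable $M=\Op$ by
\[
 2M|D^1|=2|S_n^1|+B_{11}+Q_n(0)+1 .
\]
By (\ref{three}), $\max|x_i^1(\pm M)|<1$ with probability tending to one. Each $x_i^1(h)$ decreases in $h$. On this event, Lemma \ref{lemEL}(i) with $\lambda=(\mp1,0)^\top$ thus gives, for either choice of sign,
\begin{align*}
 \inf_{\pm h\ge M}l_n(h)\ &\ge\ 2\sum\log\big(1\mp x_i^1(\pm M)\big)\\
 &=\ 2M|D^1|\mp2S_n^1-B_{11}+\op\ \ge\ Q_n(0)+1+\op .
\end{align*}
The equality follows from (\ref{three}) and $2\log(1+z)=2z-z^2+O(|z|^3)$.

Since $l_n(0)=Q_n(0)+\op$, we have $\inf_{|h|\ge M}l_n(h)>l_n(0)$ with probability tending to one. The pairs $(h,p)$, with $|h|\le M$ and $p$ a probability vector such that $\sum p_ix_i(h)=0$, then form a nonempty compact set, on which $\prod p_i$ attains its maximum. So $l_n$ attains its minimum over $\bR$, and all its minimizers lie in $[-M,M]$. This proves the first two assertions.

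Let $\hat h$ be a minimizer of $l_n$, say the smallest, and let $h^*=-D^\top B^{-1}S_n/(D^\top B^{-1}D)$ be the minimizer of $Q_n$. Both are $\Op$, so (\ref{quad}) gives
\[
 Q_n(h^*)\le Q_n(\hat h)=l_n(\hat h)+\op\le l_n(h^*)+\op=Q_n(h^*)+\op .
\]
Hence $l(\gamma,\hat\sigma_\gamma)=Q_n(h^*)+\op$. Finally, if $\nu\in\bR^2$ is a unit vector orthogonal to $B^{-1/2}D$, then $Q_n(h^*)=(\nu^\top B^{-1/2}S_n)^2\tod\chi^2(1)$. \qed

\subsection{Proof of Proposition \ref{prop}}\label{proofprop}

\subsubsection{The model error as a change of scale}

Let $T_1,T_2,\ldots$ be i.i.d.\ with $\bP(T_i>x)=1/x$ for $x\ge1$. The variables $Y_i=U(t_nT_i)-U(t_n)$ have the required law. By the definition of $A$, the function $v\mapsto\log(v^{1-\gamma}U'(t_nv))$ has derivative $A(t_nv)/v$, which is locally bounded on $[1,\infty)$ for large $n$. Therefore
\[
 \frac{Y_i}{\sigma_{0n}}=\int_1^{T_i}\frac{U'(t_ny)}{U'(t_n)}\,dy
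 =\int_1^{T_i}y^{\gamma-1}\exp\Big(\int_1^yA(t_nv)\,\frac{dv}v\Big)\,dy .
\]
By (\ref{potter}), the inner integral is at most $4|a_n|T_i^{1/2}$ in absolute value. Hence
\begin{equation}\label{scale}
 Y_i=\sigma_{0n}\,e^{d_i}\,\frac{T_i^\gamma-1}\gamma\qquad\text{with}\qquad |d_i|\le4|a_n|T_i^{1/2}.
\end{equation}
Since $\bP(\max T_i>ck)\le1/c$ for every $c>0$, we get $\max|d_i|=O_{\bP}(\sqrt k\,|a_n|)=\op$.

Introduce the i.i.d.\ random functions, which do not depend on $n$,
\[
 w_i(s)=\log\big(1+(T_i^\gamma-1)e^{-s}\big),\qquad
 \phi_i(s)=\Big(w_i(s)-\gamma,\ e^{rw_i(s)/\gamma}-\tfrac1{1-r}\Big)^{\!\top}.
\]
Then (\ref{scale}) yields the identity
\begin{equation}\label{identity}
 \sqrt k\,x_i(h)=\phi_i\big(h/\sqrt k-d_i\big).
\end{equation}

\subsubsection{Proof of (\ref{three})}

We have $w_i(0)=\gamma\log T_i$, $w_i'=e^{-w_i}-1\in[-1,0]$ and $w_i''=-w_i'e^{-w_i}\in[0,1]$. In particular $e^{rw_i(s)/\gamma}\le e^{|r|/\gamma}T_i^r$ for $|s|\le1$. So, for a constant $C=C(\gamma,r)$,
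\[
 \|\phi_i'(s)\|+\|\phi_i''(s)\|\le H_i:=C(1+T_i^r)\qquad(|s|\le1).
\]
Since $\bE T_1^a=1/(1-a)$ for $a<1$, and $r<1/2$, both $H_1^2$ and $H_1T_1^{1/2}$ are integrable.

The vector $\phi_1(0)=(\gamma\log T_1-\gamma,\ T_1^r-\frac1{1-r})^\top$ is centered and square integrable. Its covariance matrix $B$ is positive definite, because $1$, $\log x$ and $x^r$ are linearly independent on $(1,\infty)$ when $r\ne0$. Put
\[
 S_n=k^{-1/2}\sum\phi_i(0),\qquad D=\bE\,\phi_1'(0).
\]
Then $D^1=\bE T_1^{-\gamma}-1<0$, and $S_n\tod\mathcal N(0,B)$ by the central limit theorem.

Let $h=\Op$. Then $\delta:=|h|/\sqrt k+\max|d_i|=\op$, and we may work on the event $\{\delta\le1\}$. By (\ref{identity}) and Taylor's formula,
\[
 \big\|\sqrt k\,x_i(h)-\phi_i(0)-hk^{-1/2}\phi_i'(0)\big\|\le H_i\big(|d_i|+h^2/k\big).
\]
Summing over $i$ and using (\ref{scale}), we obtain
\[
 \Big\|\sum x_i(h)-S_n-\frac hk\sum\phi_i'(0)\Big\|
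 \le4\sqrt k\,|a_n|\cdot\frac1k\sum H_iT_i^{1/2}+\frac{h^2}{\sqrt k}\cdot\frac1k\sum H_i .
\]
The law of large numbers, applied to the three averages, gives the first relation in (\ref{three}).

The other two relations hold with $\xi_i=k^{-1/2}\phi_i(0)$ in place of $x_i(h)$. Indeed $\sum\xi_i\xi_i^\top\to B$ by the law of large numbers, and for $\epsilon>0$,
\[
 \bP\big(\max\|\xi_i\|>\epsilon\big)\le
 \epsilon^{-2}\,\bE\big[\|\phi_1(0)\|^2\,\mathbf 1\{\|\phi_1(0)\|>\epsilon\sqrt k\}\big]\to0 .
\]
They pass to the $x_i(h)$ by the Cauchy--Schwarz and triangle inequalities, since (\ref{identity}) gives
\[
 \sum\|x_i(h)-\xi_i\|^2\le\delta^2\cdot\frac1k\sum H_i^2=\op .
\]
This proves the proposition. \qed

\subsection{Proof of Theorem \ref{thjoint}}

Taking $h=0$ in (\ref{quad}) gives $l(\gamma,\sigma_{0n})=\|B^{-1/2}S_n\|^2+\op\tod\chi^2(2)$. \qed

\section{Conclusion}

Both theorems of \citet{WW10} follow from the expansion (\ref{quad}), read at $h=0$ and at its minimum. Extreme value theory enters only through the representation (\ref{scale}), which needs no case distinction on $\rho$ or on the signs of $a_n$ and $r$. The entries of $B$ never have to be computed, and only the sign of $D^1$ matters. The argument covers every $r$ for which the estimating function has a finite nonsingular covariance matrix under the GPD.

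\section{Appendix}

\begin{lem}\label{lemEL}
Let $x_1,\ldots,x_k\in\bR^2$. Let $R$ be the supremum of $\prod kp_i$ over the probability vectors $p$ such that $\sum p_ix_i=0$, and let $\ell=-2\log R$.
\begin{itemize}
\item[(i)] If $\lambda\in\bR^2$ satisfies $1+\lambda^\top x_i>0$ for all $i$, then $\ell\ge2\sum\log(1+\lambda^\top x_i)$.
\item[(ii)] Suppose that $V=\sum x_ix_i^\top$ is invertible, and put $S=\sum x_i$, $q=S^\top V^{-1}S$ and $m=\max|S^\top V^{-1}x_i|$. If $m\le1/2$, then $|\ell-q|\le2mq$.
\end{itemize}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lemEL}]
(i) For any admissible $p$, the nonnegative numbers $kp_i(1+\lambda^\top x_i)$ have arithmetic mean $1$, so their product is at most $1$. If no $p$ is admissible, then $\ell=+\infty$.

(ii) Let $z_i=S^\top V^{-1}x_i$. Then $\sum z_ix_i=S$ and $\sum z_i=\sum z_i^2=q$. The weights $p_i=(1-z_i)/(k-q)$ are therefore positive and admissible, and
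\[
 R\ge(1-q/k)^{-k}\prod(1-z_i)\ge e^q\prod(1-z_i).
\]
Together with (i) for $\lambda=V^{-1}S$, this gives
\[
 2\sum\log(1+z_i)\ \le\ \ell\ \le\ -2q-2\sum\log(1-z_i).
\]
Since $|\log(1+z)-z+z^2/2|\le|z|^3$ for $|z|\le1/2$, both bounds are within $2\sum|z_i|^3\le2mq$ of $q$.
\end{proof}

The last lemma is not used in Section \ref{proofs}. It only reconciles the two normalizations of $l$.

\begin{lem}\label{lemnorm}
Under the assumptions of Theorem \ref{thjoint}, the maximum of $L$ over $(0,\infty)^2$ is attained and equals $k^{-k}$, with probability tending to one.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lemnorm}]
As $L\le k^{-k}$ always, it suffices to find parameters for which the uniform weights are admissible. With the notation of Section \ref{proofprop}, let
\[
 W_i(s)=\log(1+\gamma e^{-s}Y_i/\sigma_{0n})=w_i(s-d_i),\qquad
 \Psi_n(s)=\frac1k\sum e^{rW_i(s)/\bar W(s)}-\frac1{1-r},
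\]
where $\bar W(s)>0$ is the average of the $W_i(s)$. If $\Psi_n(s)=0$, the uniform weights are admissible for the shape $\bar W(s)$ and the scale $\bar W(s)\sigma_{0n}e^s/\gamma$.

Fix $s$ near $0$. We have $\max|W_i(s)-w_i(s)|\le\max|d_i|=\op$. By the law of large numbers, $\bar W(s)\to\mu(s):=\bE w_1(s)$ and $k^{-1}\sum e^{cW_i(s)}\to\bE e^{cw_1(s)}$ in probability, for each $c<1/\gamma$. The latter averages are monotone in $c$ and their limit is continuous, so the convergence is locally uniform in $c$. As $r/\mu(s)$ is close to $r/\gamma<1/\gamma$, it follows that
\[
 \Psi_n(s)\stackrel{\bP}{\longrightarrow}\Psi(s):=\bE e^{rw_1(s)/\mu(s)}-\frac1{1-r}.
\]
Now $\Psi(0)=0$. Near $0$, the derivative of the integrand is dominated by a multiple of $T_1^{1/2}(1+\log T_1)$. Since $\mu(0)=\gamma$ and $\mu'(0)=-\gamma/(1+\gamma)$, we get
\[
 \Psi'(0)=r\,\bE\Big[T_1^r\Big(\frac{T_1^{-\gamma}-1}{\gamma}+\frac{\log T_1}{1+\gamma}\Big)\Big]
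 =\frac{r^2\gamma}{(1+\gamma)(1-r)^2(1-r+\gamma)}>0 .
\]
So $\Psi(-s)<0<\Psi(s)$ for some small $s>0$. With probability tending to one, the continuous function $\Psi_n$ has the same signs at $\pm s$, and hence a zero between them.
\end{proof}

\end{document}
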